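# Complexity of Partially Ordered Priorities on Data-Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Priorities among facts help to select the repairs of an inconsistent database, but they need not follow its structure. They can therefore make querying hard even when the data form a tree. We determine which priority orders have this effect on data-graphs with GXPath constraints. Subsets are compared by the multiset extension of a partial order on facts, with unranked facts last. For every hereditary class of orders, the data complexity of consistent query answering on data-graphs of bounded treewidth is PTIME, coNP-complete or $\Pi_2^p$-complete, and three explicit families of suborders decide which. Here treewidth accounts for shared data values, and hardness holds on trees for some fixed positive constraints. A fourth family divides the polynomial case into a fixed-parameter tractable part and a coW[1]-hard part. In particular, arbitrarily many priority levels, and even arbitrary interval orders, can be handled in polynomial time, whereas two unrelated chains already give coNP-hardness.

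## 1 Introduction

Graph data are often assembled from sources that disagree. Consistent query answering (CQA) deals with this by returning the answers that hold in every repair of the data (Arenas, Bertossi, and Chomicki 1999). When some facts are more trustworthy than others, only the preferred repairs should count.

Pardal et al. (2024) studied this problem for data-graphs under GXPath constraints. Two of their preference criteria are our starting point. *Prioritized set inclusion* arranges the facts in linearly ordered levels. The *multiset* criterion lifts an arbitrary partial order on labels and data values. Both make CQA $\Pi_2^p$-complete, as plain set inclusion does, so the freedom to use a partial order appears to cost nothing. The data-graphs in those reductions, however, contain large cliques.

On tree-like inputs, reasoning about inclusion-maximal sets becomes tractable through the theorem of Courcelle (1990). See Gottlob, Pichler, and Wei (2010) for nonmonotonic reasoning and Hankala et al. (2024) for CQA. Weights and cardinalities are covered by the optimization version of the theorem (Arnborg, Lagergren, and Seese 1991). Priority orders are not covered: they compare facts that lie far apart, and adding one to a path can make the treewidth arbitrarily large. We therefore ask: *which priority orders keep tree-like data-graphs tractable?*

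We answer this for every class of orders closed under induced suborders. The boundaries are given by three generalizations of the poset $\mathbf 2+\mathbf 2$, which consists of two unrelated two-element chains. Facts dated by uncertain time intervals turn out to be tractable, while facts ordered by two unsynchronized logs make CQA coNP-complete. We also determine when the polynomial algorithm can be made fixed-parameter tractable. For prioritized set inclusion it cannot, unless FPT = W[1].

The comparison of sets that we use is the ordering of Dershowitz and Manna (1979). It also underlies the globally optimal repairs of Staworko, Chomicki, and Marcinkowski (2012). Fagin, Kimelfeld, and Kolaitis (2015) classified the checking of such repairs according to the functional dependencies. Complexity bounds for partially ordered priorities are also known for belief bases (Benferhat and Yahi 2009) and ontologies (Bienvenu and Bourgaux 2020). We know of no earlier classification over all hereditary classes of orders, nor of a polynomial algorithm on bounded treewidth for prioritized set inclusion with unboundedly many levels.

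Section 2 fixes the definitions. Section 3 studies how a consistent subset can be improved. Section 4 states and proves the classification, and Section 5 lists open questions. Two Ramsey arguments are given in the Appendix.

## 2 Preliminaries

We use the model of Pardal et al. (2024). A *data-graph* $G$ is a finite directed graph with labelled edges and a data value at each node. Its *facts* are its nodes and edges, and $F$ denotes the set of facts. We identify a subgraph with its set of facts.

The path and node expressions of GXPath (Libkin, Martens, and Vrgoč 2016) are

$$\alpha ::= \varepsilon \mid \_ \mid \mathsf a \mid \mathsf a^- \mid [\varphi] \mid \alpha\cdot\alpha \mid \alpha\cup\alpha \mid \alpha\cap\alpha \mid \alpha^* \mid \overline\alpha \mid \alpha^{n,m},$$

$$\varphi ::= \neg\varphi \mid \varphi\wedge\varphi \mid \varphi\vee\varphi \mid c^= \mid c^{\ne} \mid \langle\alpha\rangle \mid \langle\alpha=\alpha\rangle \mid \langle\alpha\ne\alpha\rangle .$$

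Path expressions denote binary relations in the usual way: $\_$ is any edge, $[\varphi]$ is a test, and $\overline\alpha$ is complement. The expression $\langle\alpha\rangle$ holds at the nodes with an $\alpha$-successor. The *data tests* $c^=,c^{\ne}$ compare the current value with a constant, and $\langle\alpha=\beta\rangle,\langle\alpha\ne\beta\rangle$ compare the values of some $\alpha$-successor and some $\beta$-successor. An expression is *positive* if it uses neither negation nor complement. Positive expressions are monotone under adding facts.

Given a finite set $R$ of expressions, a set $X\subseteq F$ is *consistent* if it is a subgraph in which every node expression of $R$ holds at all nodes and every path expression of $R$ holds at all pairs of nodes. We write $|R|$ for the total length of $R$, numerals included.

The *incidence graph* of $G$ has the facts and data values of $G$ as vertices. Each edge is adjacent to its endpoints, and each node to its value. We write $\mathrm{tw}(G)$ for its treewidth, and call $G$ a *tree* if its incidence graph is one. Under *unique names*, meaning that distinct nodes have distinct values, $\mathrm{tw}(G)$ is bounded exactly when the ordinary treewidth is.

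Both "$X$ is consistent" and "$(v,w)$ is an answer to the path expression $q$ in $X$" are expressible in monadic second-order logic (MSO) over the labelled incidence graph. Courcelle's theorem states that MSO model checking is fixed-parameter tractable in the formula length and the treewidth. We also use the automaton behind it.

**Lemma 1** (Courcelle 1990; Arnborg, Lagergren, and Seese 1991; Bodlaender 1996). *There is a computable $f$ such that, given $G,R,q,v,w$ with $\kappa=|R|+|q|+\mathrm{tw}(G)$, one can compute in time $f(\kappa)|F|^{O(1)}$:*

- *a rooted binary tree whose leaves are the facts;*
- *a set $Q\supseteq\{0,1\}$ of at most $f(\kappa)$ states, and a map $Q^2\to Q$ at each inner vertex.*

*If the leaves are given the characteristic vector of $X\subseteq F$ and the maps are evaluated bottom-up, the state at the root determines whether $X$ is consistent and, if so, whether $(v,w)$ is an answer to $q$ in $X$.*

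We write $F_u$ for the facts under a tree vertex $u$. Each $Y\subseteq F_u$ has a state at $u$. One bottom-up pass decides whether some $Y$ with a given state contains certain prescribed facts and avoids certain others.

### 2.1 Types of priority orders

**Definition 2.** A *priority order* on $G$ is a poset $P$ whose elements are facts of $G$. The other facts are *unranked*: they are pairwise incomparable and lie below every element of $P$. For $S\subseteq F$, let $S^\downarrow=\{x : x<y\text{ for some }y\in S\}$. We say that $Y$ *improves* $X$, written $X\prec Y$, if

$$X\ne Y\quad\text{and}\quad X\setminus Y\subseteq (Y\setminus X)^\downarrow .$$

A *$P$-repair* is a consistent set that no consistent set improves.

The relation $\prec$ is the multiset ordering restricted to sets. It is thus a strict partial order, and it extends strict inclusion. Throughout, "below" and "above" are strict.

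**Observation 3.**

1. *If $P$ consists of antichains $P_1>\dots>P_r$, then the $P$-repairs are the repairs under prioritized set inclusion.*
2. *Assume unique names, positive constraints, and an order on symbols in which all edge labels lie below all data values. Then the multiset-preferred repairs are the $P$-repairs, where $P$ orders the nodes by their values.*

*Proof.* In (1), $X\prec Y$ holds exactly when $X\cap P_i\subsetneq Y\cap P_i$ at the first level where the two sets differ. This is the definition of prioritized set inclusion.

In (2), the multiset criterion prefers $Y$ to $X$ if their symbol counts differ and every symbol whose count drops lies below one whose count rises. Restoring an edge between retained nodes preserves positive constraints. Hence under either criterion it suffices to compare induced subgraphs. For distinct induced subgraphs, both criteria say that every lost node is below a gained node: in that case some node is gained, and it compensates for all lost edges. ∎

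**Example 1.** Consider four $\mathsf{sits}$-edges

$$a=(\text{Ann},\text{Desk1}),\quad b=(\text{Bob},\text{Desk1}),\quad c=(\text{Bob},\text{Desk2}),\quad d=(\text{Ann},\text{Desk2}),$$

with constraints $\neg\langle\mathsf{sits}\ne\mathsf{sits}\rangle$ and $\neg\langle\mathsf{sits}^-\ne\mathsf{sits}^-\rangle$. A subset repair keeps either $\{a,c\}$ or $\{b,d\}$. Suppose each desk has its own log, which tells us only that $a<b$ and $c<d$. This is the poset $\mathbf2+\mathbf2$. The only $P$-repair keeps $\{b,d\}$, although neither new edge outranks both old ones.

The finite posets with no induced $\mathbf2+\mathbf2$ are the *interval orders*, in which elements are intervals and $x<y$ means that $x$ ends before $y$ begins (Fishburn 1970).

**Definition 4 (Patterns).** A *ladder* is a sequence of pairs $(a_i,b_i)$ with $a_i<b_i$ for all $i$, and $a_i\not<b_j$ whenever $i<j$. A *pattern* of length $m$ is a sequence of $m$ tuples of one of four kinds.

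- *Matching:* pairs $(a_i,b_i)$ with $a_i<b_j$ iff $i=j$.
- *Standard example:* pairs $(a_i,b_i)$ with $a_i<b_j$ iff $i\ne j$.
- *Double ladder:* tuples $(a_i,b_i,c_i,d_i)$ such that $(a_i,b_i)_i$ and $(c_i,d_i)_i$ are ladders, $a_i\not<d_i$ and $c_i\not<b_i$.
- *Guarded ladder:* tuples $(x_i,y_i,a_i,b_i)$ such that the $\{x_i,y_i\}$ are disjoint incomparable pairs, $(a_i,b_i)_i$ is a ladder, and $x_i,y_i\not\le b_j$ for all $i,j$.

A class of finite posets is *hereditary* if it is closed under isomorphism and induced suborders. It *admits* a kind of pattern if its members contain arbitrarily long patterns of that kind.

Up to complementation, ladders are the semi-ladders of Fabiański et al. (2019).

Unranked facts do not affect which patterns are admitted. Indeed, in a pattern of length $m+1\ge3$, each $b_i$ and $d_i$ is above something and is therefore ranked. Every other entry of the first $m$ tuples fails to be below one of these, so it is ranked too. In the upper bounds we may thus assume that $P$ orders all of $F$.

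To *peel* a finite poset, we repeat the following step. If the remainder has a greatest element, remove it. Otherwise, remove two of its maximal elements as a *pair*.

### 2.2 Computational problems

> **Problem:** CQA($\mathcal C$)
>
> **Input:** A data-graph $G$, a priority order $P\in\mathcal C$ on $G$, constraints $R$, a path expression $q$, and nodes $v,w$.
>
> **Output:** Whether $(v,w)$ is an answer to $q$ in every $P$-repair.

*Repair checking* asks instead whether a given set is a $P$-repair. Membership of $P$ in $\mathcal C$ is a promise, and $\mathcal C$ need not be decidable.

**Complexity classes.** In *data complexity on bounded treewidth*, we fix $R$, $q$ and a bound on $\mathrm{tw}(G)$. Completeness means membership for every such choice and hardness for some choice. In *parameterized complexity*, the parameter is $|R|+|q|+\mathrm{tw}(G)$. We assume an unlimited supply of edge labels.

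## 3 Complexity of preferred repairs

A *move* is a pair $(A,B)$ of sets of facts, called its *losses* and *gains*. The move from $X$ to $Y$ is $(X\setminus Y,Y\setminus X)$. Two moves $(A,B)$ and $(A',B')$ *fit* if

$$A\cup A'\subseteq(B\cup B')^\downarrow .$$

Fitting describes when changes made in two parts of a data-graph combine into an improvement.

**Lemma 5.** *If $P$ has no matching of length $k+1$, then every set $B$ has a subset $B_0$ with $|B_0|\le k$ and $B_0^\downarrow=B^\downarrow$.*

*Proof.* Take a minimal $B_0=\{b_1,\dots,b_r\}\subseteq B$ with $B_0^\downarrow=B^\downarrow$. Each $b_i$ is above some $a_i$ that is below no other $b_j$. The pairs $(a_i,b_i)$ form a matching, so $r\le k$. ∎

For $X\subseteq F_u$ and $s\in Q$, let $\mathcal M_{u,s}(X)$ be the family of moves from $X$ to the sets $Y\subseteq F_u$ with $Y\ne X$ that have state $s$ at $u$.

**Proposition 6.** *Suppose that $\mathcal C$ does not admit matchings, and fix $R$, $q$ and a treewidth bound. One can decide in polynomial time whether a given move fits some member of $\mathcal M_{u,s}(X)$. In particular, repair checking is in PTIME.*

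*Proof.* Let $(A,B)$ be the given move and let $k$ be as in Lemma 5. Enumerate all $e\in F_u$ and all $B_0\subseteq F_u\setminus X$ with $|B_0|\le k$ and $A\subseteq(B_0\cup B)^\downarrow$. For each choice, test whether some $Y\subseteq F_u$ with state $s$ differs from $X$ on $e$ and satisfies

$$Y\supseteq B_0\cup\bigl(X\setminus(B_0\cup B)^\downarrow\bigr).$$

The move to any such $Y$ fits $(A,B)$. Conversely, if the move to some $Y\neq X$ fits $(A,B)$, then Lemma 5 applied to $Y\setminus X$ supplies a suitable $B_0$.

Finally, let $u$ be the root. A consistent $X$ is a $P$-repair iff $(\emptyset,\emptyset)$ fits no member of $\mathcal M_{u,s}(X)$ for any state $s$ that indicates consistency. ∎

For CQA we must handle all sets $X$ at once. In the rest of this section, **assume that $P$ has no double ladder and no standard example of length $m$.** The two halves of a matching of length $2m$ form a double ladder, so Lemma 5 applies with $k=2m$. The next two lemmas are proved in the Appendix.

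**Lemma 7.** *There is $\ell$, depending only on $m$, such that every set $A$ has a subset $A_0$ with $|A_0|\le\ell$ for which $A_0\subseteq S^\downarrow$ implies $A\subseteq S^\downarrow$, for all $S$.*

Call a move *small* if it has at most $\ell$ losses and $k$ gains. By Lemmas 5 and 7, every move can be replaced by a small move that fits exactly the same moves.

**Lemma 8.** *There is $h$, depending only on $m$, for which there are no moves $M_1,\dots,M_h,N_1,\dots,N_h$ such that $M_i$ fits $N_j$ iff $i=j$.*

For a family $\mathcal M$ of moves, let $\mathrm{fit}(\mathcal M)$ be the set of small moves that fit some member of $\mathcal M$. The following counting argument is familiar from the study of induced matchings across graph cuts (Belmonte and Vatshelle 2013).

**Corollary 9.** *As $\mathcal M$ ranges over all families of moves, $\mathrm{fit}(\mathcal M)$ takes polynomially many values in $|F|$, with an exponent that depends only on $m$.*

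*Proof.* Take a minimal subfamily with the same value. Each of its members fits a small move that fits no other member, so by Lemma 8 it has fewer than $h$ members. These may be replaced by small moves, of which there are at most $(|F|+1)^{k+\ell}$. ∎

## 4 Complexity of CQA

**Theorem 10.** *Let $\mathcal C$ be a hereditary class of finite posets. In data complexity on bounded treewidth, CQA($\mathcal C$) is:*

1. *$\Pi_2^p$-complete if $\mathcal C$ admits matchings;*
2. *coNP-complete if $\mathcal C$ admits double ladders or standard examples, but not matchings;*
3. *in PTIME otherwise.*

*In case 3, the parameterized problem is coW[1]-hard if $\mathcal C$ admits guarded ladders, and fixed-parameter tractable if it does not. All lower bounds hold for trees with unique names, positive constraints without data tests, and a query consisting of one edge label.*

| Priority orders | Data complexity on bounded treewidth | Parameterized complexity |
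|---|---|---|
| Chains; antichains | PTIME | FPT |
| Priority levels | PTIME | coW[1]-hard |
| Interval orders | PTIME | coW[1]-hard |
| Two unrelated chains | coNP-complete | hard for a fixed parameter |
| Any number of unrelated chains | $\Pi_2^p$-complete | hard for a fixed parameter |

*Table 1: Some instances of Theorem 10.*

To verify Table 1, note that long patterns of the first three kinds contain $\mathbf2+\mathbf2$, so interval orders admit none of them. Chains have no incomparable pairs and antichains have no ladders, but a large antichain above a long chain contains a long guarded ladder. Two unrelated chains admit double ladders and have no matching of length three.

### 4.1 Upper bounds / Membership

A negative instance has a consistent set that falsifies the query and that no consistent set improves. This gives membership in $\Pi_2^p$, as in Pardal et al. (2024). If $\mathcal C$ does not admit matchings, Proposition 6 gives membership in coNP.

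For case 3 we use dynamic programming over partial solutions together with their competitors, as is customary for minimality conditions (Jakl, Pichler, and Woltran 2009). Corollary 9 keeps the tables small.

**Theorem 11.** *Suppose that $\mathcal C$ admits neither double ladders nor standard examples. For fixed $R$, $q$ and treewidth bound, the $P$-repairs in which $(v,w)$ is an answer to $q$, and those in which it is not, can be counted in polynomial time.*

*Proof.* The *signature* of $X\subseteq F_u$ consists of its state at $u$ and the sets $\mathrm{fit}(\mathcal M_{u,s}(X))$ for $s\in Q$. It is computable in polynomial time by Proposition 6. Since $|Q|$ is bounded, Corollary 9 shows that polynomially many signatures occur at each $u$.

Let $u$ have children $u_1,u_2$. We claim that the signature of $X_1\cup X_2$ depends only on the signatures of $X_1\subseteq F_{u_1}$ and $X_2\subseteq F_{u_2}$. By symmetry, it suffices to replace $X_1$ by a set $X_1'$ with the same signature. The state at $u$ is unchanged.

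Suppose that a small move $N$ fits the move from $X_1\cup X_2$ to a different set $Y_1\cup Y_2$, where $Y_i\subseteq F_{u_i}$. We choose $Y_1'$ as follows.

- If $Y_1=X_1$, put $Y_1'=X_1'$.
- Otherwise, let $N'$ be the componentwise union of $N$ and the move from $X_2$ to $Y_2$. The move from $X_1$ to $Y_1$ fits $N'$, and hence fits a small replacement of $N'$. As the signatures agree, there is $Y_1'\ne X_1'$, with the same state as $Y_1$, such that the move from $X_1'$ to $Y_1'$ fits $N'$.

In both cases $Y_1'\cup Y_2$ differs from $X_1'\cup X_2$, has the same state as $Y_1\cup Y_2$, and is reached by a move that fits $N$. Exchanging the roles of $X_1$ and $X_1'$ proves the claim.

Now proceed bottom-up. For each signature occurring at $u$, store one representative and the number of sets with that signature. A leaf has only two subsets. At an inner vertex, take each pair of representatives of the children, compute the signature of their union, and add the product of their counts to its entry. The claim shows that the resulting table is correct.

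At the root, the signature determines consistency and the query answer. By the last paragraph of the proof of Proposition 6, it also determines whether a set is a $P$-repair. Summing the appropriate entries gives both counts. ∎

The next proof uses a theorem on unavoidable traces (Balogh and Bollobás 2005). For every $m$ there is $r$ such that any 0/1 matrix with more than $r$ distinct columns has, up to permuting rows and columns, one of three $m\times m$ submatrices: the identity, its complement, or the matrix with ones exactly on and below the diagonal.

**Theorem 12.** *If $\mathcal C$ admits neither guarded ladders nor standard examples, then CQA($\mathcal C$) is fixed-parameter tractable.*

*Proof.* Choose $m$ so that neither pattern occurs with length $m$. Peel $P$ until $m$ pairs have been removed or nothing remains. Let $Z$ be the union of the pairs, $C$ the set of elements removed singly, and $W$ the remainder. Then $|Z|\le2m$, the set $C$ is a chain lying above all of $W$, and $W$ is closed downwards.

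A ladder of length $m$ in $W$ would form a guarded ladder with the removed pairs. Apply the trace theorem to the matrix of $<$ on $W$. Two of its outcomes are ladders and the other is a standard example. Hence the sets $\{b\}^\downarrow$ with $b\in W$ take at most $r$ values, where $r$ depends only on $m$.

Consider each $Z_0\subseteq Z$ that is the intersection of $Z$ with some consistent set. Scan $C$ from the top, and keep an element whenever some consistent set contains it, meets $Z$ in $Z_0$, and respects the earlier decisions. Lemma 1 allows us to do this in fixed-parameter time. Let $T(Z_0)$ be $Z_0$ together with the kept elements.

Call a consistent set $X$ *normal* if $X\setminus W=T(X\cap Z)$. Every $P$-repair $X$ is normal. Otherwise, take a normal $Y$ with $Y\cap Z=X\cap Z$. The highest element of $C$ on which they differ belongs to $Y$ and is above all other differences, so $X\prec Y$. Moreover, every consistent set that is not a $P$-repair is improved by a $P$-repair. The $P$-repairs are therefore the normal sets that no normal set improves.

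For normal $X,Y$ with $X\setminus W=T$ and $Y\setminus W=T'$, we have

$$(Y\setminus X)^\downarrow=(T'\setminus T)^\downarrow\ \cup\bigcup_{b\in(Y\setminus X)\cap W}\{b\}^\downarrow .$$

Add unary predicates for $W$, for the at most $4^m$ sets $T$, and for the sets $(T'\setminus T)^\downarrow$. For each value of $\{b\}^\downarrow$ with $b\in W$, add one predicate for that value and one for the elements $b$ that have it. These boundedly many predicates do not change the treewidth, and they make normality and the relation $\prec$ between normal sets MSO-definable. Courcelle's theorem completes the proof. ∎

### 4.2 Lower bounds

We first show that positive constraints on a tree can simulate a finite automaton. Let $\Gamma$ be a finite alphabet and $K\subseteq(\Gamma\times\{0,1\})^*$ a non-empty regular language. A *listing* of a non-empty poset $P$ is an enumeration $p_1,\dots,p_n$ of its elements together with letters $\gamma_1,\dots,\gamma_n\in\Gamma$. A set $X\subseteq P$ with characteristic vector $\chi$ is *accepted* if $(\gamma_1,\chi_1)\cdots(\gamma_n,\chi_n)\in K$.

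**Lemma 13.** *From $K$ one can compute positive constraints $R_K$ without data tests and a one-label query $q$ with the following property. Given a listing of $P$ with at least one accepted set, one can build in polynomial time a tree $G$ with unique names and priority order $P$, and nodes $v,w$, such that $(v,w)$ is an answer to $q$ in all $P$-repairs iff $p_1$ belongs to all $\prec$-maximal accepted sets.*

*Proof.* Take a path $u_1,\dots,u_{n+1}$ of $\mathsf{next}$-edges, with a $\mathsf{first}$-loop at $u_1$ and a $\mathsf{last}$-loop at $u_{n+1}$. For $i\le n$, give $u_i$ a $\gamma_i$-loop, an $\mathsf{in}$-edge to the node $p_i$, and an $\mathsf{out}$-edge to a new node $\bar p_i$. All data values are distinct, and only the nodes $p_i$ are ranked.

Put $\mathit{dn}=\mathsf{in}\cup\mathsf{out}$ and $\mathit{up}=\mathsf{in}^-\cup\mathsf{out}^-$. Obtain $\beta$ from a regular expression for $K$ by replacing $(\gamma,1)$ with $\gamma\cdot[\langle\mathsf{in}\rangle]\cdot\mathsf{next}$ and $(\gamma,0)$ with $\gamma\cdot[\langle\mathsf{out}\rangle]\cdot\mathsf{next}$. Writing $\eta^+$ for $\eta\cdot\eta^*$, let $R_K=\{\alpha,\varphi\}$, where

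$$\alpha=\varepsilon\cup\mathit{up}\cup\mathit{dn}\cup(\varepsilon\cup\mathit{up})\cdot\bigl(\mathsf{next}^+\cup(\mathsf{next}^-)^+\bigr)\cdot(\varepsilon\cup\mathit{dn}),$$

$$\varphi=\langle(\mathit{up}\cup\mathsf{next}^-)^*\cdot\mathsf{first}\cdot\beta\cdot\mathsf{last}\rangle .$$

The pair $(p_i,\bar p_i)$ fails $\alpha$ in $G$, so by monotonicity no consistent set contains both nodes. By $\varphi$, a non-empty consistent set contains the whole path and one of $p_i,\bar p_i$ for each $i$, and its intersection with $P$ is accepted.

Conversely, for an accepted $X$, let $H_X$ be the subgraph induced by the path, by $X$, and by the $\bar p_i$ with $p_i\notin X$. It satisfies both constraints. Thus every consistent set is contained in some consistent $H_X$.

We have $H_X\prec H_Y$ iff $X\prec Y$, because unranked gains are above nothing and any ranked gain is above all unranked losses. So the $P$-repairs are the $H_X$ with $X$ maximal. Take $q=\mathsf{in}$ and $(v,w)=(u_1,p_1)$. ∎

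Next we find, inside $\mathcal C$, a way to store bits that no improvement can change.

**Lemma 14.** *Suppose that a hereditary class $\mathcal C$ admits a kind of pattern. In time polynomial in $n$ one can construct a poset in $\mathcal C$ made of the following distinct elements:*

- *pairs $\{x_t,y_t\}$ for $t\le n$, called the* register*, such that $x_t$ and $y_t$ can be below only elements of earlier pairs;*
- *a minimal element $g$;*
- *a pattern of that kind of length $n$, or just a ladder of length $n$ in the case of guarded ladders.*

*In the last case, if $\mathcal C$ does not admit matchings, the ladder satisfies $a_i<b_j$ iff $i\ge j$.*

*Proof.* Call a pattern *homogeneous* if the relation ($<$, $>$, $=$ or incomparable) between an entry of tuple $i$ and an entry of tuple $j$ depends only on their coordinates and on whether $i<j$, $i=j$ or $i>j$. There are finitely many possible tables of these relations. By Ramsey's theorem, one table is realized in $\mathcal C$ with every length. Fix it. By heredity, the posets that it describes belong to $\mathcal C$, and they can be written down in polynomial time.

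Their entries are distinct. Within a tuple, and within a coordinate, this follows from Definition 4. An entry of tuple 1 equal to an entry of tuple 2 would also equal the corresponding entry of tuple 3, giving a repetition within a coordinate.

For the first three kinds, divide the pattern into $3n+1$ *blocks*, each a union of incomparable pairs. In a standard example a block is a tuple. In a double ladder it is a tuple, with pairs $\{a_i,d_i\}$ and $\{c_i,b_i\}$. In a matching it consists of two consecutive tuples.

Peel this poset. A greatest element of the remainder never lies in an intact block, and removing a pair damages at most two blocks. We therefore obtain $n$ pairs while at least $n+1$ blocks stay intact. Each pair was maximal when removed, so the pairs form a register. For a guarded ladder, peel only its $3n+1$ incomparable pairs and retain the ladder. No ladder element is above a register element, by definition.

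Let $g$ be minimal among the entries of the retained tuples. Keep the register, $g$, and $n$ retained tuples not containing $g$, and delete everything else.

Finally, in a homogeneous ladder, $a_i<b_j$ holds either for all $i>j$ or for none. The second alternative yields matchings of every length. ∎

All three reductions follow the same scheme. We take a sufficiently large poset from Lemma 14, delete the elements that we do not use, and list the rest starting with $g$. The letters mark the role of each element and the beginnings of the segments described below.

An accepted set contains exactly one element of each register pair, and the pair is *selected* if that element is $x_t$. Accepted sets without $g$ are *candidates*, and those with $g$ are *challengers*. There will be at least one candidate, and all candidates will agree outside the register.

If two accepted sets differ on the register, neither improves the other, since the element lost at the first differing pair is below no gain. Hence **$g$ belongs to all maximal accepted sets iff every candidate is improved by a challenger with the same register.** As $g$ is minimal, such a challenger is an improvement exactly when every lost pattern element is below a gained pattern element.

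**Theorem 15.** *If a hereditary class $\mathcal C$ admits matchings, then CQA($\mathcal C$) is $\Pi_2^p$-hard on trees for some fixed $R$ and $q$.*

*Proof.* We reduce from the truth of $\forall U\exists U'\,\psi$, where $\psi$ is in 3CNF. Use one register pair per universal variable, with "selected" meaning true, and one tuple $(a_i,b_i)$ per literal occurrence.

The listing has a segment for each clause, containing the $a_i$ of its occurrences. It also has a segment for each variable, containing its register pair, if any, followed by the $b_i$ of its occurrences. The letter of $b_i$ records the sign of the occurrence.

- A candidate has an arbitrary register, all the $a_i$, and no $b_i$.
- A challenger omits at least one $a_i$ in each clause segment. In each variable segment, it contains exactly the $b_i$ of the occurrences made true by one truth value. For a universal variable, this must be the registered value.

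These conditions define a fixed regular language. A challenger improves the candidate with the same register iff it contains $b_i$ whenever it omits $a_i$. Such a challenger exists iff the registered assignment extends to a model of $\psi$. Now apply Lemma 13. ∎

**Theorem 16.** *If a hereditary class $\mathcal C$ admits double ladders or standard examples, then CQA($\mathcal C$) is coNP-hard on trees for some fixed $R$ and $q$.*

*Proof.* We reduce from the unsatisfiability of a 3CNF formula $\psi$. A *conflict* consists of a positive and a negative occurrence of the same variable. Use one register pair per occurrence and one pattern tuple per conflict.

The listing has one segment per occurrence, arranged clause by clause. A segment begins with the register pair of its occurrence. The tuple of conflict $i$ is split into a left part, placed in the segment of its positive occurrence, and a right part, placed in the segment of its negative occurrence. A candidate may select any set of occurrences that meets every clause.

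*Double ladders.* The left part is $\{a_i,d_i\}$ and the right part is $\{c_i,b_i\}$. A candidate contains all $a_i,c_i$ and no $b_i,d_i$. A challenger arises from a candidate by adding $g$, replacing one $a_i$ by $d_i$, and replacing one $c_j$ by $b_j$. Both replacements must occur in selected segments. Since $a_i\not<d_i$ and $c_j\not<b_j$, this is an improvement iff $a_i<b_j$ and $c_j<d_i$. These relations force $j\le i$ and $i\le j$, and both hold when $i=j$.

*Standard examples.* The left part is $\{a_i\}$ and the right part is $\{b_i\}$. A candidate contains all $a_i$ and no $b_i$. A challenger contains exactly one $a_i$ and exactly one $b_j$, both in selected segments. Its losses are the $a_l$ with $l\ne i$, and these are all below $b_j$ iff $i=j$.

In both cases the accepted sets are described by a fixed regular language. A candidate is improved iff it selects both occurrences of some conflict. So a maximal candidate exists iff $\psi$ is satisfiable, and Lemma 13 applies. ∎

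**Theorem 17.** *If a hereditary class $\mathcal C$ admits guarded ladders but not matchings, then CQA($\mathcal C$) is coW[1]-hard on trees, with parameter $|R|$ and a fixed query.*

*Proof.* We reduce from the complement of Multicoloured Clique, a W[1]-complete problem (Fellows et al. 2009). Its input is a graph whose vertices $1,\dots,n$ are divided into $k$ independent parts, and it asks for a clique meeting every part. We may assume that every two parts are joined by an edge.

An *incidence* is a pair $(e,z)$ in which $z$ is an endpoint of the edge $e$. We give each incidence two ladder indices $i(e,z)$ and $j(e,z)$, all distinct. Go through the vertices in increasing order and hand out increasing indices: first the $i$-indices of all incidences at the current vertex, then their $j$-indices. By the last assertion of Lemma 14,

$$a_{i(e,z)}<b_{j(e',z')}\iff z>z'.$$

The listing has one segment per edge $e$, grouped by the pair of parts that $e$ joins. The segment contains a register pair, followed by $a_{i(e,z)}$ and $b_{j(e,z)}$ for both endpoints $z$. Their letters record the part of $z$.

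A candidate selects exactly one edge in each group, and contains all the listed $a$'s and no $b$. A challenger arises from a candidate by adding $g$, removing one $a$, and adding one $b$. These last two elements must lie in selected segments and record the same part.

This regular language is computable from $k$ alone, and so is $R_K$. A candidate is improved iff its selected edges have two different endpoints in some part. Thus a maximal candidate exists iff there is a multicoloured clique, and Lemma 13 applies. ∎

This completes the proof of Theorem 10. Observation 3 translates it back to the criteria of Pardal et al. (2024).

**Corollary 18.** *For fixed constraints, query and treewidth bound, CQA under prioritized set inclusion is in PTIME, however many levels there are. With parameter $|R|$ it is coW[1]-hard on trees.*

*Under the assumptions of Observation 3(2), with the order given in the input, the data complexity of multiset CQA on bounded treewidth is $\Pi_2^p$-complete. It drops to PTIME when the data values form an interval order.*

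*Proof.* The polynomial bounds follow from Theorem 11, and membership in $\Pi_2^p$ from Section 4.1. For the first lower bound, use Theorem 17 and make the unranked facts a last level. For the second, use Theorem 15. Place the values of the unranked nodes in an antichain below $P$, and the edge labels below that antichain. This does not change the comparisons between the sets $H_X$ of Lemma 13. ∎

## 5 Conclusions and Future Work

We classified the hereditary classes of priority orders by the complexity of CQA on data-graphs of bounded treewidth. Set inclusion, prioritized set inclusion and the multiset criterion are all $\Pi_2^p$-complete on general data-graphs. On trees they separate, under the usual complexity assumptions. The first is fixed-parameter tractable, the second is polynomial but coW[1]-hard, and the third remains $\Pi_2^p$-complete. The algorithms use GXPath only through its translation into MSO, so they apply to all MSO constraints and queries.

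Two questions remain. The exponent in Theorem 11 comes from Ramsey's theorem and from the number of automaton states, and we have not tried to optimize it. Also, our orders rank individual facts. When a label occurs many times, the multiset criterion lets a loss in one place cancel a gain in another. Our classification does not cover that setting beyond Observation 3, and extending it would require taking the multiplicities of labels into account.

## References

- Arenas, M.; Bertossi, L.; and Chomicki, J. 1999. Consistent query answers in inconsistent databases. *PODS*.
- Arnborg, S.; Lagergren, J.; and Seese, D. 1991. Easy problems for tree-decomposable graphs. *J. Algorithms* 12.
- Balogh, J., and Bollobás, B. 2005. Unavoidable traces of set systems. *Combinatorica* 25.
- Belmonte, R., and Vatshelle, M. 2013. Graph classes with structured neighborhoods and algorithmic applications. *Theor. Comput. Sci.* 511.
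- Benferhat, S., and Yahi, S. 2009. Complexity and cautiousness results for reasoning from partially preordered belief bases. *ECSQARU*.
- Bienvenu, M., and Bourgaux, C. 2020. Querying and repairing inconsistent prioritized knowledge bases: Complexity analysis and links with abstract argumentation. *KR*.
- Bodlaender, H. L. 1996. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25.
- Courcelle, B. 1990. The monadic second-order logic of graphs I: Recognizable sets of finite graphs. *Inf. Comput.* 85.
- Dershowitz, N., and Manna, Z. 1979. Proving termination with multiset orderings. *Commun. ACM* 22.
- Fabiański, G.; Pilipczuk, M.; Siebertz, S.; and Toruńczyk, S. 2019. Progressive algorithms for domination and independence. *STACS*.
- Fagin, R.; Kimelfeld, B.; and Kolaitis, P. G. 2015. Dichotomies in the complexity of preferred repairs. *PODS*.
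- Fellows, M. R.; Hermelin, D.; Rosamond, F.; and Vialette, S. 2009. On the parameterized complexity of multiple-interval graph problems. *Theor. Comput. Sci.* 410.
- Fishburn, P. C. 1970. Intransitive indifference with unequal indifference intervals. *J. Math. Psychol.* 7.
- Gottlob, G.; Pichler, R.; and Wei, F. 2010. Bounded treewidth as a key to tractability of knowledge representation and reasoning. *Artif. Intell.* 174.
- Hankala, T.; Hannula, M.; Mahmood, Y.; and Meier, A. 2024. Parameterised complexity of consistent query answering via graph representations. arXiv:2412.08324.
- Jakl, M.; Pichler, R.; and Woltran, S. 2009. Answer-set programming with bounded treewidth. *IJCAI*.
- Libkin, L.; Martens, W.; and Vrgoč, D. 2016. Querying graphs with data. *J. ACM* 63.
- Pardal, N.; Cifuentes, S.; Pin, E.; Martinez, M. V.; and Abriola, S. 2024. Computational complexity of preferred subset repairs on data-graphs. arXiv:2402.09265.
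- Staworko, S.; Chomicki, J.; and Marcinkowski, J. 2012. Prioritized repairing and consistent query answering in relational databases. *Ann. Math. Artif. Intell.* 64.

## A Appendix

In both proofs, $P$ has no double ladder and no standard example of length $m$, and $k=2m$.

*Proof of Lemma 7.* Let $A_0=\{z_1,\dots,z_r\}$ be a minimal subset of $A$ for which the stated implication holds. Suppose that $r$ is large in terms of $m$. By minimality, for each $j$ there is a set $S_j$ such that $z_i\in S_j^\downarrow$ iff $i\ne j$. By Lemma 5 we may write each $S_j$ as a list of $k$ elements, possibly with repetitions.

Colour each pair $i<j$ by two positions: that of an element of $S_j$ above $z_i$, and that of an element of $S_i$ above $z_j$. Pass to a large monochromatic set of indices by Ramsey's theorem. The two positions now give elements $b_j,d_j\in S_j$ with

$$z_i<b_j\ \ (i<j),\qquad z_i<d_j\ \ (i>j),\qquad z_j\not<b_j,\qquad z_j\not<d_j .$$

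Colour the pairs $i<j$ again, by whether $z_j<b_i$ and whether $z_i<d_j$. Pass to a monochromatic set of size $2m+1$ and renumber it $1,\dots,2m+1$. If the first relation always holds, then $(z_i,b_i)_i$ is a standard example. If the second always holds, then $(z_i,d_i)_i$ is one. Hence neither holds, and

$$z_i<b_j\iff i<j,\qquad z_i<d_j\iff i>j .$$

It follows that $(z_i,b_{i+1})$ for $i=m,m-1,\dots,1$ is a ladder, and so is $(z_{j+1},d_j)$ for $j=m+1,\dots,2m$. In these ranges $z_i\not<d_j$ and $z_{j+1}\not<b_{i+1}$. The two ladders thus form a double ladder of length $m$, a contradiction. ∎

*Proof of Lemma 8.* Suppose that such moves exist with $h$ large in terms of $m$. We may assume that they are small. Fix an enumeration of the losses and of the gains of each move.

For $i\ne j$, the moves $M_i$ and $N_j$ do not fit. So one of them has a loss $x$ that is below no gain of either. There are two types.

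- *Type M:* $x$ is a loss of $M_i$. Since $M_i$ fits $N_i$, some gain $y$ of $N_i$ is above $x$.
- *Type N:* $x$ is a loss of $N_j$. Since $M_j$ fits $N_j$, some gain $y$ of $M_j$ is above $x$.

Choose such a witness $(x,y)$ for each ordered pair $(i,j)$. Colour each pair $i<j$ by the types of the witnesses for $(i,j)$ and for $(j,i)$, and by the positions of their entries in the enumerations. The number of colours depends only on $m$. Take a monochromatic set of size $2m+2$, discard its first and last indices, and renumber the rest $1,\dots,2m$. Discarding the extremes ensures that each remaining index had a partner on both sides.

After exchanging the two sequences of moves and reversing the indices if necessary, we may assume that the witnesses for $(i,j)$ with $i<j$ have type M. Their common positions give, for each $i$, a loss $a_i$ of $M_i$ and a gain $b_i$ of $N_i$ such that $a_i<b_i$ and

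$$a_i\text{ is below no gain of }M_i\text{, and below no gain of }N_j\text{ for }j>i.\tag{1}$$

In particular, $(a_i,b_i)_i$ is a ladder. Now consider the witnesses for $(i,j)$ with $i>j$.

Suppose they have type N. For each $j$ we get a loss $c_j$ of $N_j$ and a gain $d_j$ of $M_j$ with $c_j<d_j$. The element $c_j$ is below no gain of $N_j$, and below no gain of $M_i$ for $i>j$. So $(c_j,d_j)_j$ is a ladder and $c_j\not<b_j$. By (1), also $a_j\not<d_j$. This is a double ladder of length $2m$, a contradiction.

Suppose they have type M. For each $i$ we get a loss $c_i$ of $M_i$ and a gain $d_i$ of $N_i$ with $c_i<d_i$, where $c_i$ is below no gain of $N_j$ for $j<i$. So $(c_i,d_i)_i$, read backwards, is a ladder. For $i\le m<j$ we have $c_j\not<b_i$, and $a_i\not<d_j$ by (1). Therefore

$$(a_i,\ b_i,\ c_{2m+1-i},\ d_{2m+1-i}),\qquad i=1,\dots,m,$$

is a double ladder of length $m$, again a contradiction. ∎
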